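# A Tight Approximation Ratio for Promotion Targeting with Tabulated Demand and Bounded Backorder Costs

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** A retailer chooses at most $L$ targeted promotions for customers whose purchases spread through a trend network. Baardman et al. (2023) prove that, if revenue is monotone, a greedy policy earns $1-1/e$ of the optimum minus an additive term that measures non-submodularity. We ask which fraction of the optimum can be guaranteed with no additive term.

**Academic / Practical Relevance:** The known additive term grows quadratically in $L$, and monotonicity fails as soon as one discount loses money. Our main guarantee has no additive term and needs neither monotonicity nor submodularity.

**Methodology:** We round a linear program over bundles of promotions, and we prove hardness by a layered reduction from Label Cover. Throughout, trend effects are non-negative and an item's backorder cost is at most its discounted price.

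**Results:** Let $\eta$ be the largest discount relative to the regular price net of backorder cost. Let $\sigma$ be the largest backorder cost relative to the regular price. When base demand is given as a table, the best polynomial-time ratio is $1-\eta-\sigma(1/e-\eta)^+$ for $\eta\le 1/2$ and $1/(4\eta)$ for $\eta\ge 1/2$, up to any fixed $\epsilon>0$ and unless P = NP. The same ratio is achievable in pseudo-polynomial time for the logistic model of Baardman et al. For monotone revenue and tabulated demand, we also obtain $1-1/e-\epsilon$ at every discount depth if the items are complements within families and substitutes across families.

**Managerial Implications:** In these models, prices and shipping costs alone certify the quality of a plan. A 20% discount with a 10% backorder cost admits a guarantee of 76%, however strong the cross-item and trend effects are.

*Key words:* Promotion Targeting, Cross-Item Effects, Approximation Algorithms, Hardness of Approximation

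## 1. Introduction

A targeted discount changes what its recipient buys, both of the discounted item and of other items. Those purchases then influence other customers, who may hold discounts of their own or shop at stores that have run out of stock. Baardman et al. (2023) capture these effects in the Dynamic Promotion Targeting Optimization Problem.

Their main optimization result (their Theorems 2 and 3) concerns the Adaptive-Greedy algorithm, which adds one promotion at a time. Revenue is called $C$-submodular if enlarging a policy raises the marginal value of a promotion by at most $C$. If revenue is also monotone and non-negative, they show that Adaptive-Greedy earns at least

$$\Big(1-\frac1e\Big)\mathrm{OPT}-LC\Big(1-\frac{1}{e(L-1)}\Big). \tag{1}$$

Their bound on $C$ is itself proportional to $L$, and it grows with the horizon, the customer base and the strength of substitution. Hence (1) can be negative, and it never certifies more than $63.2\%$ of the optimum.

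The additive term cannot be removed for an abstract $C$-submodular function (Section 2.2). We show that it can be removed for the promotion targeting problem, provided that backorder costs do not exceed discounted prices and that base demand is tabulated or logistic.

### 1.1. Contributions

All results assume non-negative trend effects and backorder costs no larger than discounted prices. They are stated through

$$\rho(\eta,\sigma)=\begin{cases}1-\eta-\sigma\,(1/e-\eta), & 0\le\eta\le 1/e,\\ 1-\eta, & 1/e\le\eta\le 1/2,\\ 1/(4\eta), & 1/2\le\eta\le 1.\end{cases} \tag{2}$$

1. *A multiplicative guarantee without monotonicity or submodularity.* The deterministic Bundle-Rounding algorithm earns $(\rho(\eta,\sigma)-\epsilon)\mathrm{OPT}$. For fixed $\epsilon$, its running time is polynomial for tabulated demand and pseudo-polynomial for logistic demand. When $\eta<1/e$ and $\sigma<1$, this is strictly better than (1), even at $C=0$. See Theorem 1.

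2. *No additive term for monotone revenue in the main special cases.* For tabulated demand and monotone revenue, the algorithm earns $(1-1/e-\epsilon)\mathrm{OPT}$ at every discount depth if the items are all complements, all substitutes, or complements within families and substitutes across them. Baardman et al. reach this ratio for complements only, and only when base demand is submodular. Without backorder costs, we obtain $3/4-\epsilon$ for monotone revenue and any tabulated cross-item effects. See Theorem 2.

3. *Matching hardness.* For all rational $\eta,\sigma\in[0,1]$, achieving $\rho(\eta,\sigma)+\epsilon$ on tabulated instances is NP-hard. The reduction lets the number of items grow. Thus all three branches of (2) are optimal for tabulated demand. See Theorem 3.

### 1.2. Literature Review

One stream of work extends the greedy analysis of Nemhauser et al. (1978) to monotone functions that are nearly submodular. Additive relaxations appear in Krause et al. (2008) and Krause and Cevher (2010), and are studied further by Chierichetti et al. (2020). The resulting guarantees carry additive losses, as (1) does. Multiplicative relaxations give the optimal ratio $1-e^{-\gamma}$ for submodularity ratio $\gamma$ (Das and Kempe 2011, Harshaw et al. 2019), but $\gamma$ can be zero in our problem.

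A second stream drops monotonicity and keeps submodularity. Under a cardinality constraint, the ratio $0.401$ of Buchbinder and Feldman (2024) was recently raised to $4/9$ by Aggarwal and Lu (2026). These results do not apply here, because cross-item effects destroy submodularity.

In promotion planning, Cohen et al. (2017, 2021) give parametric bounds for tractable approximations of nonlinear revenue, in models without a customer network. Hartline et al. (2008) price over a network and analyze giving the product to a random set of customers. Our random withdrawal of promotions serves a similar purpose.

Our algorithm is built from known tools. Rounding linear programs for coverage-like objectives goes back to Goemans and Williamson (1994) and Ageev and Sviridenko (2004); see also Barman et al. (2020). Enumerating large elements before rounding under a budget follows Kulik et al. (2013) and Chekuri et al. (2010). At $\eta=0$, the ratio $1-\sigma/e$ has the form of the curvature bound of Sviridenko et al. (2017). Du (2026) scales down the optimizer of a concave bound, and shifts affine terms among the submodular summands of a monotone function. Theorem 2 uses a shift of this kind for summands that need not be submodular.

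Our reduction uses the partition systems of Feige (1998), and a layered product of Label Cover in the spirit of Dinur et al. (2005). Its new feature is a single trend network that forces the discount loss and the inventory loss to occur together.

## 2. Customer Trend Demand Model

We first restate the demand model of Baardman et al. (2023) in a form that traces each sale back to its origin.

### 2.1. Model Formulation

There are $n$ customers, $m$ items and $T$ periods. A *cell* is a pair $u=(c,t)$ of a customer and a period. It inherits the group size $N_u$ and the store location $\ell(u)$ of its customer.

A policy $\Phi=(S_u)_u$ gives each cell a *bundle* $S_u\subseteq[m]$ of promoted items, and its size is $|\Phi|=\sum_u|S_u|$. The base purchase probability $q_{ui}(S_u)\ge0$ of item $i$ may depend on the whole bundle. With trend probabilities $p_{c'c}\ge0$ and memory $M$, the purchase probabilities satisfy

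$$b_{(c,t),i}=q_{(c,t),i}(S_{(c,t)})+\sum_{c'}\ \sum_{t'=\max\{1,t-M\}}^{t-1}p_{c'c}\,b_{(c',t'),i}.$$

Unrolling this recursion gives $b_{vi}=\sum_uG_{uv}\,q_{ui}(S_u)$, where $G_{uv}\ge0$ is the total weight of the trend paths from $u$ to $v$. The matrix $G$ does not depend on the policy and is computable in polynomial time. We have $G_{uu}=1$, and for $u\neq v$ we have $G_{uv}=0$ unless $u$ lies in an earlier period than $v$. Define

$$g_{uv}=N_vG_{uv},\qquad w_{ul}=\sum_{v:\ell(v)=l}g_{uv},\qquad D_{il}(\Phi)=\sum_u w_{ul}\,q_{ui}(S_u).$$

Thus $D_{il}$ is the demand for item $i$ at location $l$.

### 2.2. Access to the Base Model

We consider two ways of specifying $q$.

* *Tabulated.* Each cell $u$ has a set $A_u\subseteq[m]$ with $q_{ui}(S)=q_{ui}(S\cap A_u)$ for all $i$ and $S$. The input lists $q_{ui}(S)$ for all $i$ and all $S\subseteq A_u$. Any base model can be tabulated with $nTm2^m$ evaluations.
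* *Logistic.* We have $q_{ui}(S)=1/\big(1+\exp(-\theta_{ui}-\zeta_i\mathbf 1[i\in S]-\sum_{j\in S}\xi_j)\big)$, where all coefficients have absolute value at most $B$. This includes the model fitted in Section 4.2 of Baardman et al., with cross-item coefficients of either sign.

Some restriction of this kind is necessary. Take one cell, unit prices with or without promotion, no backorder cost and $L=\lfloor m/2\rfloor$. Let the total demand be $1$ if $|S|>L$ or if $S$ is one hidden set of size $L$, and $0$ otherwise. Revenue is monotone and $1$-submodular. Yet finding a feasible policy with positive revenue takes exponentially many black-box evaluations.

## 3. Dynamic Promotion Targeting Optimization Problem

This section states the problem, the algorithm and the three theorems. The proofs are in the appendices.

### 3.1. Problem Description

Item $i$ has regular price $d_i^0>0$ and discounted price $d_i$. Write $r_i(S)=d_i$ if $i\in S$, and $r_i(S)=d_i^0$ otherwise. Location $l$ holds $I_{il}\ge 0$ units of item $i$ and pays $s_{il}$ for each further unit. The problem is to maximize

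$$R(\Phi)=\sum_{v,i}N_v\,r_i(S_v)\,b_{vi}-\sum_{i,l}s_{il}\big(D_{il}(\Phi)-I_{il}\big)^+\quad\text{subject to }|\Phi|\le L.$$

This is formulation (10) of Baardman et al. Its optimal value is $\mathrm{OPT}$.

**ASSUMPTION 1.** *For all $i$ and $l$, $\;0\le s_{il}\le d_i\le d_i^0$.*

In words, a backordered sale never loses money. Baardman et al. also use this condition, in Step 3 of their Appendix B.2, on which the proof of their Theorem 3 builds. With the convention $0/0=0$, define

$$\eta=\max_{i,l}\frac{d_i^0-d_i}{d_i^0-s_{il}},\qquad \sigma=\max_{i,l}\frac{s_{il}}{d_i^0}.$$

Both lie in $[0,1]$. Since $(D-I)^+=D-\min\{I,D\}$, revenue can be written as

$$R(\Phi)=\underbrace{\sum_{u,v,i}g_{uv}\,q_{ui}(S_u)\big(r_i(S_v)-s_{i\ell(v)}\big)}_{R^0(\Phi)}+\sum_{i,l}s_{il}\min\{I_{il},D_{il}(\Phi)\}. \tag{3}$$

Every term in (3) is non-negative. The function $R^0$ is the revenue when all inventories are zero.

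Adaptive-Greedy has no multiplicative guarantee, even when $\eta=\sigma=0$. Take one period, two customers, two items with $d_i=d_i^0=1$, no backorder cost and $L=2$. The first customer buys one unit if both items are promoted to her, and nothing otherwise. The second buys each item promoted to him with a small probability $\epsilon$. Revenue is monotone, but Adaptive-Greedy earns $2\epsilon$ while $\mathrm{OPT}=1$. We therefore optimize over whole bundles.

### 3.2. Bundle-Rounding Algorithm

The algorithm works with functions of the following form.

**DEFINITION 1 (CAPPED FUNCTION).** A *capped sum* is a function $h(\Phi)=\min\{I_h,\sum_ua_{hu}(S_u)\}$ with $I_h\ge0$ and $a_{hu}\ge0$. A *capped function* has the form $H(\Phi)=\sum_uV_u(S_u)+\sum_hh(\Phi)$, where $V_u\ge0$ and each $h$ is a capped sum.

We discard capped sums with $I_h=0$, and we truncate so that $a_{hu}\le I_h$. Neither step changes $H$. A non-negative multiple of a capped sum is a capped sum. By the union bound, $h$ is at least

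$$\underline h(\Phi)=I_h\Big(1-\prod_u\big(1-a_{hu}(S_u)/I_h\big)\Big).$$

A *local term* is a product of at most two non-negative functions, each depending on a single cell. Equation (3) represents $R$ as a sum of local terms and capped sums. Given any such representation, let $\underline R\le R$ be the result of replacing each $h$ by $\underline h$.

For tabulated demand, the algorithm uses only bundles $S_u\subseteq A_u$. This loses nothing, since promoting an item outside $A_u$ only lowers a price.

**ALGORITHM 1. (Bundle-Rounding)** The input is a representation of $R$ as above, a capped function $H\ge R$, a rate $\alpha\in(0,1]$, and an accuracy $\epsilon$ such that $1/\epsilon\ge2$ is an integer. Let $k=\epsilon^{-3}$ and $\beta=(1-\epsilon)\alpha$.

1. A *profile* consists of a set $J$ of at most $k$ cells, sizes $k_u\in\{0,\dots,m\}$ for $u\in J$, and a common size $k_u=\kappa\in\{0,\dots,m\}$ for $u\notin J$. It must satisfy $L':=L-\sum_{u\in J}k_u-\epsilon k\kappa\ge0$. For every profile, maximize
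$$H(x)=\sum_{u,S}V_u(S)x_{uS}+\sum_hh(x),\qquad h(x)=\min\Big\{I_h,\sum_{u,S}a_{hu}(S)x_{uS}\Big\}.$$
Here each $x_u$ is a probability distribution on bundles of size at most $k_u$, and $\sum_{u\notin J}\sum_S|S|x_{uS}\le L'$. This is a linear program. Keep the best solution $x$ over all profiles.

2. Define a random policy $Z$ with independent cells. With probability $\beta$, draw $Z_u$ from $x_u$. Otherwise set $Z_u=\emptyset$.

3. Fix the cells one at a time. Give each cell $u$ the bundle in the support of $Z_u$ that maximizes the conditional expectation of $\underline R(Z)\,\mathbf 1[|Z|\le L]$. Return the result if it is feasible, and the empty policy otherwise.

For the main theorem we use representation (3). We obtain $H$ from it by valuing every trend-induced sale at the regular price. That is, $H$ has the capped sums of (3), together with

$$V_u(S)=\sum_iq_{ui}(S)\Big[g_{uu}\big(r_i(S)-s_{i\ell(u)}\big)+\sum_{v\ne u}g_{uv}\big(d_i^0-s_{i\ell(v)}\big)\Big]. \tag{4}$$

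We take $\alpha=1$ if $\eta\le1/2$, and $\alpha=1/(2\eta)$ otherwise. A logistic model is first discretized as described in Appendix A.2.

**THEOREM 1.** *Suppose that Assumption 1 holds and that the base model is tabulated or logistic. With these choices, Bundle-Rounding deterministically returns a policy with $|\Phi|\le L$ and*

$$R(\Phi)\ge(1-5\epsilon)\,\rho(\eta,\sigma)\,\mathrm{OPT}.$$

*For fixed $\epsilon$, the running time is polynomial in the input size in the tabulated case, and polynomial in the input size and $B$ in the logistic case.*

Appendices A.1 and A.2 contain the proof. For $\eta\le1/e$ we have

$$\rho(\eta,\sigma)-(1-1/e)=(1-\sigma)(1/e-\eta),$$

which gives the improvement over (1) stated in Section 1.1. Table 1 evaluates $\rho$ when all items have the same percentage discount and the same percentage backorder cost.

**Table 1** The ratio $\rho$, with discount and backorder cost given as shares of the regular price

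| Discount | Backorder cost | $\eta$ | $\rho$ |
|---|---|---|---|
| 10% | 5% | 0.105 | 0.882 |
| 20% | 10% | 0.222 | 0.763 |
| 30% | 10% | 0.333 | 0.663 |
| 40% | 10% | 0.444 | 0.556 |
| 60% | 10% | 0.667 | 0.375 |

**3.2.1. Monotone Revenue.** For $\eta>1/e$, the ratio $\rho$ is below $1-1/e$. Bound (1), however, assumes that revenue is *monotone*, meaning that adding a promotion to any policy never lowers $R$. Under this hypothesis we recover $1-1/e$ for the following cross-item effects.

**DEFINITION 2 (ITEM FAMILIES).** The items *form families* if $[m]$ has a partition with the following property. For every cell $u$, bundle $S$ and item $j\notin S$, we have $q_{ui}(S\cup\{j\})\ge q_{ui}(S)$ for all $i$ in the family of $j$ (including $i=j$), and $q_{ui}(S\cup\{j\})\le q_{ui}(S)$ for all other $i$.

A single family describes complements. Families of one item each describe substitutes.

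**THEOREM 2.** *Suppose that Assumption 1 holds, that the base model is tabulated, and that either (a) $R$ is monotone and the items form families, or (b) $R^0$ is monotone. Then $R$ can be written as a capped function in polynomial time. With this representation, $H=R$ and $\alpha=1$, Bundle-Rounding returns a feasible policy with*

$$R(\Phi)\ge(1-3\epsilon)(1-1/e)\,\mathrm{OPT},$$

*in polynomial time for fixed $\epsilon$. If all $s_{il}=0$, so that (b) says that $R$ is monotone, the factor $1-1/e$ improves to $3/4$. With backorder costs, achieving any constant ratio above $1-1/e$ is NP-hard under either condition.*

Appendix A.3 contains the proof. The theorem places no bound on $C$ and does not require $q$ to be submodular.

### 3.3. Hardness of Approximation

The last theorem shows that the ratio in Theorem 1 is optimal for tabulated demand.

**THEOREM 3.** *Fix rational $\eta,\sigma\in[0,1]$ and $\epsilon>0$. Consider tabulated instances that satisfy Assumption 1 and whose two parameters are at most $\eta$ and $\sigma$. It is NP-hard to approximate $\mathrm{OPT}$ on these instances within a factor $\rho(\eta,\sigma)+\epsilon$. This holds with one location, $M=1$, unit group sizes, a non-binding promotion limit, and with $T$ and all $|A_u|$ bounded by constants depending on $\epsilon$. The number of items is part of the input.*

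Appendix B contains the proof. Since $\rho$ is non-increasing in both arguments, Theorems 1 and 3 match.

## 4. Insights and Discussion

The ratio $\rho$ reflects two losses. A trend-induced sale may reach a customer who holds a discount, and several promotions may draw on the same stock. For $\eta\le1/e$, both losses can occur together. For larger $\eta$, the first loss dominates, and backorder costs matter only through $\eta$. For $\eta>1/2$, the algorithm deliberately withdraws some of the planned bundles, so that more customers pay the regular price.

The results have three limitations.

* The hardness theorem does not cover logistic demand or a fixed number of items. Better ratios may be possible there.
* If revenue is monotone, $\eta>1/e$, and neither condition of Theorem 2 holds, then only Theorem 1 applies. Bound (1) can then be stronger when $C$ is small. Running both algorithms secures both guarantees.
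* Step 1 of the algorithm examines $(2nmT)^{O(\epsilon^{-3})}$ profiles in general. One linear program suffices when $L\ge m\epsilon^{-3}$ (Lemma 1).

## Appendix A: Proofs of Section 3.2

### A.1. Analysis of Algorithm 1

We prove one lemma for each step of the algorithm.

**LEMMA 1.** *The solution kept in Step 1 satisfies $H(x)\ge(1-\epsilon)\mathrm{OPT}$. If $L\ge km$, the single profile $J=\emptyset$, $\kappa=m$ achieves this.*

*Proof.* Let $\Phi=(S_u)$ be optimal, so that $H(\Phi)\ge\mathrm{OPT}$. Suppose first that $\Phi$ has at most $k$ non-empty cells. Take these cells as $J$, with $k_u=|S_u|$ and $\kappa=0$. Then $\Phi$ is feasible for this profile.

Otherwise, let $J$ consist of $k$ cells with the largest bundles, and let $\kappa$ be the smallest bundle size in $J$. For each capped sum, choose numbers $y_{hu}\in[0,a_{hu}(S_u)]$ with $\sum_uy_{hu}=h(\Phi)$. Put $H_u=V_u(S_u)+\sum_hy_{hu}$, so that $\sum_uH_u=H(\Phi)$.

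Empty the $\epsilon k$ cells of $J$ with the smallest $H_u$. All coefficients are non-negative, so the new value of $H$ is at least the sum of $H_u$ over the unchanged cells. This sum is at least $(1-\epsilon)H(\Phi)$. At least $\epsilon k\kappa$ promotions were removed. Hence the new policy is feasible for the profile in which each $k_u$, $u\in J$, is the new bundle size.

Finally, if $L\ge km$, the profile $J=\emptyset$, $\kappa=m$ has $L'\ge(1-\epsilon)L$. Putting weight $1-\epsilon$ on $S_u$ and weight $\epsilon$ on $\emptyset$ is then feasible, and it has value at least $(1-\epsilon)H(\Phi)$. $\square$

**LEMMA 2.** *Conditional on the bundles of any set of at most two cells, $\mathbb P(|Z|>L)\le\epsilon/2$.*

*Proof.* Let $X$ be the number of promotions in the unconditioned cells outside $J$. The other cells use at most $\sum_{u\in J}k_u+2\kappa$ promotions. So $|Z|>L$ implies $X>L'+(\epsilon k-2)\kappa$.

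If $\kappa L'=0$, then $X=0$ and this cannot happen. Otherwise, $\mathbb EX\le(1-\epsilon)L'$ and $\mathrm{Var}\,X\le\kappa L'$. Chebyshev's inequality and $(a+b)^2\ge4ab$ bound the probability by

$$\frac{\kappa L'}{(\epsilon L'+(\epsilon k-2)\kappa)^2}\le\frac1{4\epsilon(\epsilon k-2)}\le\frac\epsilon2 .$$

The last step uses $\epsilon k=\epsilon^{-2}\ge4$. $\square$

**LEMMA 3.** *Every capped sum satisfies $\mathbb E\,\underline h(Z)\ge(1-\epsilon)(1-e^{-\alpha})h(x)$. Step 3 runs in polynomial time and returns a feasible policy with $R(\Phi)\ge(1-\epsilon)\,\mathbb E\,\underline R(Z)$.*

*Proof.* Let $\bar a=\sum_u\mathbb E\,a_{hu}(Z_u)$, so that $\bar a\ge\beta h(x)$. Independence gives $\mathbb E\,\underline h(Z)\ge I_h(1-e^{-\bar a/I_h})$. By concavity of $1-e^{-y}$, the right side is at least $(1-e^{-\beta})h(x)\ge(1-\epsilon)(1-e^{-\alpha})h(x)$. For the same reason it is at least $(1-1/e)\min\{I_h,\bar a\}$.

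Let $\mathcal O$ be the event $|Z|>L$. By Lemma 2, each local term $f$ satisfies $\mathbb E[f\mathbf 1_{\mathcal O}]\le\frac\epsilon2\mathbb Ef$. For a capped sum, apply Lemma 2 to each of the bounds $\underline h\le I_h$ and $\underline h\le\sum_ua_{hu}(Z_u)$. This gives

$$\mathbb E[\underline h\,\mathbf 1_{\mathcal O}]\le\tfrac\epsilon2\min\{I_h,\bar a\}\le\epsilon\,\mathbb E\,\underline h .$$

Therefore $\mathbb E\big[\underline R(Z)\mathbf 1[|Z|\le L]\big]\ge(1-\epsilon)\mathbb E\,\underline R(Z)$.

Step 3 never decreases this conditional expectation. If it ends at a feasible policy, the claim follows from $R\ge\underline R$. If it does not, then $\mathbb E\,\underline R(Z)=0$ and the empty policy suffices.

For the running time, $\underline R$ is a linear combination of polynomially many products $\prod_uf_u(Z_u)$. The expectation of such a product times $\mathbf 1[|Z|\le L]$ is the sum of the coefficients of degree at most $L$ in the polynomial $\prod_u\mathbb E[f_u(Z_u)\,y^{|Z_u|}]$. The same formula applies after some cells are fixed. $\square$

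### A.2. Proof of Theorem 1

We first bound $\mathbb E\,\underline R(Z)$, then treat the ranges of $\eta$, and last handle logistic demand.

**Step 1.** Define

$$W_u(S)=\sum_{i,l}w_{ul}\,q_{ui}(S)(d_i^0-s_{il}),$$

so that $W_u\ge V_u$ by (4). Put $V=\sum_{u,S}V_u(S)x_{uS}$, $W=\sum_{u,S}W_u(S)x_{uS}$ and $K=\sum_hh(x)$. Then $H(x)=V+K\le W+K$.

We have $K\le\sum_{u,S}x_{uS}\sum_{i,l}w_{ul}q_{ui}(S)s_{il}$ and $(1-\sigma)s_{il}\le\sigma(d_i^0-s_{il})$. Hence

$$K\le\sigma(W+K). \tag{5}$$

The definition of $\eta$ gives $r_i(S)-s_{il}\ge(d_i^0-s_{il})(1-\eta\mathbf 1[i\in S])$. In particular, every term of $R^0$ is at least $1-\eta$ times its value at the regular price. Thus

$$\mathbb E R^0(Z)\ge\beta(1-\eta)W. \tag{6}$$

For $u\ne v$, the bundles $Z_u$ and $Z_v$ are independent, and $\mathbb P(i\in Z_v)\le\alpha$. So the expectation of the $(u,v,i)$ term of $R^0$ is at least $\beta(1-\eta\alpha)$ times its counterpart in $V$. For $u=v$, it is at least $\beta$ times its counterpart, because (4) uses the actual price there. Thus

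$$\mathbb E R^0(Z)\ge\beta(1-\eta\alpha)V. \tag{7}$$

**Step 2.** Suppose that $\eta\le1/e$, so that $\alpha=1$. By (6), Lemma 3 and (5),

$$\frac{\mathbb E\,\underline R(Z)}{1-\epsilon}\ge(1-\eta)W+\Big(1-\frac1e\Big)K=(1-\eta)(W+K)-\Big(\frac1e-\eta\Big)K\ge\rho\,(W+K)\ge\rho H(x).$$

Now suppose that $\eta>1/e$, so that $\rho=\alpha(1-\eta\alpha)$. Then $1-e^{-\alpha}\ge\rho$. For $\eta\le1/2$ this reads $1-1/e\ge1-\eta$. For $\eta>1/2$ it reads $1-e^{-\alpha}\ge\alpha/2$, which holds on $[0,1]$. By (7) and Lemma 3, we again get $\mathbb E\,\underline R(Z)\ge(1-\epsilon)\rho H(x)$.

In both cases, Lemmas 1 and 3 give $R(\Phi)\ge(1-\epsilon)^3\rho\,\mathrm{OPT}$. There are at most $(m+1)(nT(m+1)+1)^k$ profiles. For tabulated demand each linear program has polynomial size, which completes that case.

**Step 3.** For logistic demand, round each $\xi_j$ to the nearest multiple $\tilde\xi_j$ of $\epsilon/m$. Every exponent moves by at most $\epsilon/2$, and the logarithm of the logistic function is $1$-Lipschitz.

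The new base probability of item $i$ depends on $S$ only through $\mathbf 1[i\in S]$ and $z(S)=\sum_{j\in S}\tilde\xi_j$. The sum $z(S)$ takes $O(m^2(B+1)/\epsilon)$ values. Approximate each resulting probability within a factor $e^{\epsilon/2}$ by a rational number of length polynomial in $m$, $B$ and $\log(1/\epsilon)$.

This yields a model with $e^{-\epsilon}q\le\tilde q\le e^\epsilon q$. By (3), its revenue satisfies $e^{-\epsilon}R\le\tilde R\le e^\epsilon R$. Running the algorithm on $\tilde q$ therefore earns at least $e^{-2\epsilon}(1-\epsilon)^3\rho\,\mathrm{OPT}\ge(1-5\epsilon)\rho\,\mathrm{OPT}$.

Each linear program now has polynomially many constraints and exponentially many variables. Separation for its dual amounts to maximizing

$$V_u(S)+\sum_h\mu_ha_{hu}(S)-\lambda|S|\qquad\text{over }|S|\le k_u,$$

for each cell $u$ and given multipliers $\mu_h$ and $\lambda$. Each capped sum in (3) involves a single item. So once $z(S)$ is prescribed, this objective has the form $\sum_if_i(\mathbf 1[i\in S])$.

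For each prescribed value, dynamic programming over the items solves this problem exactly. The state is the number of chosen items and their running sum of $\tilde\xi_j$. By the equivalence of separation and optimization (Grötschel et al. 1988), an optimal $x$ with polynomial support can be found in time polynomial in the input size and $B$. Steps 2 and 3 of the algorithm use only this support and the empty bundle. $\square$

### A.3. Proof of Theorem 2

We rewrite $R$ as capped sums plus single-cell terms. We then use monotonicity to show that the single-cell terms are non-negative.

**Step 1.** Let $\bar q_{ui}=\max_Sq_{ui}(S)$, and define

$$U_{vi}(S)=q_{vi}(S)\Big[\sum_{v'}g_{vv'}(d_i-s_{i\ell(v')})+g_{vv}(d_i^0-d_i)\mathbf 1[i\notin S]\Big],\qquad \Lambda_{vi}=(d_i^0-d_i)\sum_{u\ne v}g_{uv}\bar q_{ui}.$$

Both are non-negative, and

$$R^0(\Phi)=\sum_{v,i}U_{vi}(S_v)+\sum_i\sum_{u\ne v}g_{uv}(d_i^0-d_i)\,q_{ui}(S_u)\mathbf 1[i\notin S_v]. \tag{8}$$

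For the pair terms we use the identity

$$q_{ui}(S_u)\mathbf 1[i\notin S_v]=\min\big\{\bar q_{ui},\ q_{ui}(S_u)+\bar q_{ui}\mathbf 1[i\in S_v]\big\}-\bar q_{ui}\mathbf 1[i\in S_v]. \tag{9}$$

For the inventory terms, fix $(i,l)$. Write $I=I_{il}$, $y_v=w_{vl}q_{vi}(S_v)$ and $\bar y_v=w_{vl}\bar q_{vi}$, and let

$$c_v=c_{vil}=\min\Big\{\bar y_v,\Big(I-\sum_{u\ne v}\bar y_u\Big)^+\Big\}.$$

This much stock remains for the demand originating at $v$, whatever the other cells do. If $c_v>0$, then $c_v+\sum_{u\ne v}\bar y_u\le I$. In particular, $\sum_vc_v\le I$. We claim that

$$\min\Big\{I,\sum_vy_v\Big\}=\sum_v\min\{y_v,c_v\}+\min\Big\{I-\sum_vc_v,\ \sum_v(y_v-c_v)^+\Big\}. \tag{10}$$

The right side equals $\min\{I-\sum_v(c_v-y_v)^+,\ \sum_vy_v\}$. This proves (10) when $y_v\ge c_v$ for all $v$. If $y_v<c_v$ for some $v$, then $\sum_u\max\{y_u,c_u\}\le c_v+\sum_{u\ne v}\bar y_u\le I$, and both sides equal $\sum_uy_u$.

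By (3) and (8)–(10), $R$ is a sum of capped sums plus $\sum_v\sum_iV_{vi}(S_v)$, where

$$V_{vi}(S)=U_{vi}(S)+\sum_ls_{il}\min\{w_{vl}q_{vi}(S),c_{vil}\}-\Lambda_{vi}\mathbf 1[i\in S].$$

All of these quantities are computable from the table. It remains to show that $\sum_iV_{vi}(S)\ge0$ for all $v$ and $S$.

**Step 2.** Assume (a). Fix $v$, $S$ and a family $F$, and give every cell other than $v$ the bundle $F$. Let $R_i(S')$ be the sum of the terms of (3) for item $i$ when $v$ has bundle $S'$.

Let $i\in F$. Definition 2 gives $q_{ui}(F)=\bar q_{ui}$ for all $u$. The terms of $R_i$ that depend on $S'$ are $U_{vi}(S')$ and the following.

* The pair terms of (8) that leave $v$. These vanish, because every other cell promotes $i$.
* The pair terms that enter $v$. These sum to $\Lambda_{vi}\mathbf 1[i\notin S']$.
* The inventory terms. The term for location $l$ equals a constant plus $s_{il}\min\{w_{vl}q_{vi}(S'),c_{vil}\}$.

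Hence $R_i(S')-V_{vi}(S')$ does not depend on $S'$.

Now let $i\notin F$. Passing from $S\setminus F$ to $S$ leaves the price of $i$ unchanged and does not raise $q_{vi}$. By (3), $R_i(S)\le R_i(S\setminus F)$.

Monotonicity of $R$ therefore gives $\sum_{i\in F}R_i(S)\ge\sum_{i\in F}R_i(S\setminus F)$. It follows that

$$\sum_{i\in F}V_{vi}(S)\ge\sum_{i\in F}V_{vi}(S\setminus F)\ge0.$$

The last inequality holds because no item of $F$ lies in $S\setminus F$. Summing over the families proves the claim.

**Step 3.** Assume (b). Fix $v$, $S$ and $j\notin S$. Give each cell $u$ in an earlier period than $v$ a bundle that attains $\bar q_{uj}$. Give all remaining cells other than $v$ the bundle $[m]$. By (8), adding $j$ to $S$ at $v$ changes $R^0$ by

$$\sum_i\big(U_{vi}(S\cup\{j\})-U_{vi}(S)\big)-\Lambda_{vj},$$

so this quantity is non-negative. Adding these inequalities along a chain from $\emptyset$ to any bundle $S$ gives $\sum_iU_{vi}(S)\ge\sum_{j\in S}\Lambda_{vj}$. Hence $\sum_iV_{vi}(S)\ge0$.

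**Step 4.** In both cases $R$ is a capped function. With $H=R$ and $\alpha=1$, each single-cell term keeps at least a fraction $\beta=1-\epsilon$ of its value in the linear program, in expectation. Lemmas 1 and 3 then give the ratio $(1-\epsilon)^3(1-1/e)$.

If all $s_{il}=0$, the only capped sums come from (9), and each involves two cells. Take $\bar a$ as in Lemma 3, so that $\beta h(x)\le\bar a\le2I_h$. The inequality of arithmetic and geometric means gives

$$\mathbb E\,\underline h(Z)\ge I_h\Big(1-\Big(1-\frac{\bar a}{2I_h}\Big)^2\Big)\ge\beta h(x)\Big(1-\frac{\beta h(x)}{4I_h}\Big)\ge\frac34\beta h(x).$$

This yields the ratio $(1-\epsilon)^3\cdot\frac34$.

**Step 5.** Feige (1998) shows that it is NP-hard to approximate the largest number of elements covered by $L$ sets of a given family within any constant ratio above $1-1/e$. Given such a family, take one item with $d_1=d_1^0=s_{1l}=1$, two periods, $M=1$, and one customer for each set and each element. Every customer has group size $1$ and a separate location.

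A set customer has no inventory, and has base probability $1$ if promoted in period 1. All other base probabilities are zero. An element customer has inventory $1/n$ and receives a trend of $1/n$ from each set that contains the element.

By (3), $R^0=0$, and $nR$ is the number of elements covered by the sets promoted in period 1. Both (a) and (b) hold, which proves the hardness statement. $\square$

## Appendix B: Proof of Theorem 3

We first build a set system that makes promotions compete for stock. We then place it in a trend network where a promoted customer must guess the choices of earlier customers, or else their influence is sold at a discount. Fix an integer $k\ge2$, and let

$$\mu=1-1/k,\qquad T=k^2,\qquad\delta=k^{-3}.$$

**Step 1 (Label Cover).** An instance is a bipartite graph with alphabets $\Sigma,\Sigma'$ and a map $\pi_{ab}:\Sigma\to\Sigma'$ for each edge $ab$. Labelings $\psi$ of the left side and $\psi'$ of the right side satisfy $ab$ if $\pi_{ab}(\psi(a))=\psi'(b)$.

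We use the following consequence of the PCP theorem and parallel repetition (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity). For every $\delta>0$, on biregular graphs whose degrees and alphabets depend only on $\delta$, it is NP-hard to distinguish between two cases:

* YES: some labeling satisfies all edges.
* NO: every labeling satisfies at most a $\delta$ fraction of the edges.

Replace each vertex by as many copies as its degree, and join all copies of adjacent vertices. The optimal value is unchanged, as one sees by choosing a random copy of each vertex. So we may assume that both sides are indexed by $[\nu]$ and that the graph is $\Delta$-regular for a constant $\Delta$.

**Step 2 (set system).** Let $Y=[k]\times[\nu]$. Let $\mathcal U$ consist of all tuples $(b,a_1,\dots,a_k,f)$, where $b$ is a right vertex, each $a_j$ is a neighbor of $b$, and $f:\Sigma\times\Sigma'\to[k]$. For $y=(j,a)\in Y$ and $\lambda=(\lambda_1,\lambda_2)\in\Sigma^2$, define

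$$X(y,\lambda)=\big\{(b,a_1,\dots,a_k,f)\in\mathcal U:\ a_j=a,\ f(\lambda_1,\pi_{ab}(\lambda_2))=j\big\}.$$

Each of these sets has the same constant size $\omega=|\mathcal U|/|Y|$.

**LEMMA 4.**

1. *If $\lambda_1\ne\lambda_1'$, then $|X(y,\lambda)\cap X(y,\lambda')|=\omega/k$.*
2. *If $(\psi,\psi')$ satisfies all edges, then for each fixed $\lambda_1$ the sets $X((j,a),(\lambda_1,\psi(a)))$, $(j,a)\in Y$, partition $\mathcal U$.*
3. *In the NO case, choose one set $X(y,\lambda^y)$ for each $y$ in a fraction $\alpha$ of $Y$. The union of the chosen sets has size at most $(1-e^{-\alpha}+2/k)|\mathcal U|$.*

*Proof.* The values of a uniformly random $f$ at distinct arguments are independent, which gives part 1. In part 2, a tuple lies exactly in the set with $j=f(\lambda_1,\psi'(b))$ and $a=a_j$.

For part 3, let $\psi_j(a)=\lambda_2^{(j,a)}$, defined arbitrarily where no set is chosen. Draw a uniform tuple. For $j\ne j'$, the probability that $\pi_{a_jb}(\psi_j(a_j))=\pi_{a_{j'}b}(\psi_{j'}(a_{j'}))$ is at most $\delta$. Indeed, it equals the expected fraction of satisfied edges when the left side is labeled by $\psi_j$ and each $b$ takes the projection of $\psi_{j'}$ from a random neighbor.

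Hence, except with probability $k^2\delta=1/k$, the $k$ projections are distinct. Given $b,a_1,\dots,a_k$ with distinct projections, the tuple is covered with probability $1-(1-1/k)^Q$, where $Q$ counts the indices $j$ for which a set is chosen at $(j,a_j)$.

We have $\mathbb EQ=\alpha k$. By Jensen's inequality, the covered fraction is at most $1/k+1-(1-1/k)^{\alpha k}$. Finally, $(1-1/k)^{k-1}\ge1/e$ gives $(1-1/k)^{\alpha k}\ge e^{-\alpha}-1/k$. $\square$

**Step 3 (promotion instance).**

*Network.* The set of customers is $\mathcal C=[T]\times[\nu]^T\times Y$, and customer $(t,z,y)$ is in *layer* $t$. There is one location, all group sizes are $1$, and $M=1$.

Let $P$ be the transition matrix of the following walk on $\mathcal C$. From $(t,z,y)$, read $z_t$ as a left vertex, replace it by a uniformly random neighbor, and move to layer $t+1$. Layer $T+1$ is read as layer $1$. By regularity, $P$ is doubly stochastic. The trend probabilities are the entries of $\mu P$, except that no trend leaves layer $T$.

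A customer in layer $t$ will have base demand only in period $t$. By induction on $t$, this customer buys only in period $t$. We therefore identify each customer with that one cell and ignore all other cells. For $u$ in layer $t$ and $v$ in layer $t+j\le T$, we have $G_{uv}=\mu^jP^j(u,v)$. Call $u\ne v$ an *ancestor* of $v$ if $G_{uv}>0$.

One unit of base demand in layer $t$ produces $\tau_t=\sum_{j=0}^{T-t}\mu^j=k(1-\mu^{T-t+1})$ sales in total. Thus $\tau_t\le k$, and the average of $\tau_t$ over $t$ is at least $k(1-k/T)=k(1-1/k)$.

*Items.* For each $t\in[T]$, $z\in[\nu]^T$ and $o\in\mathcal U$, there is a *good* $(t,z,o)$ with inventory $\tau_t$. For each $\lambda\in\Sigma^2$, there is a *key* item that is never demanded.

Put $s=\sigma$ if $\eta\le1/e$, and $s=0$ otherwise. Every item has regular price $1$, backorder cost $s$ and discounted price $1-\eta(1-s)$. Assumption 1 holds, and the two parameters are at most $\eta$ and $\sigma$. Let $L=nmT$.

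*Base demand.* For $u=(t,z,y)$, let $X_u(\lambda)=\{(t,z,o):o\in X(y,\lambda)\}$. Let $O_v$ be the union of the sets $X_u(\lambda)$ over all ancestors $u$ of $v$ and all $\lambda$. Distinct ancestors of $v$ have the same $y$ and hence different $(t,z)$, so they contribute disjoint sets of goods.

A *guess* of $v=(t',z',y)$ assigns a pair $\lambda^u\in\Sigma^2$ to each ancestor $u$. If $u=(t,z,y)$ is an ancestor, then $z_tz_t'$ is an edge. The guess is *consistent* if, for each $t<t'$, the value $\pi_{z_tz_t'}(\lambda_1^u)$ is the same for all ancestors $u=(t,z,y)$ in layer $t$.

Let $A_v$ consist of $O_v$ and all keys. Cell $v$ is *active with key $\lambda$* if, for some consistent guess,

$$S_v\cap A_v=\{\lambda\}\cup\Big(O_v\setminus\bigcup_uX_u(\lambda^u)\Big).$$

In that case $q_{vi}=1$ for all $i\in X_v(\lambda)$. All other base probabilities are zero.

A cell has at most $T\Delta^T$ ancestors, so $|A_v|$ is bounded by a constant. The tabulated instance therefore has polynomial size. A given good can reach a given cell from only one origin, so all purchase probabilities lie in $[0,1]$.

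Let $D$ be the total sales, $D^{\rm reg}$ the sales at the regular price, and $K$ the sales served from inventory. By (3),

$$R=(1-s)\big[(1-\eta)D+\eta D^{\rm reg}\big]+sK. \tag{11}$$

We measure these quantities against $\Omega=k\omega|\mathcal C|$.

**Step 4 (YES case).** Let $(\psi,\psi')$ satisfy all edges. Make each cell $(t,z,(j,a))$ active with key $(\psi(z_t),\psi(a))$. Let it guess the true keys of its ancestors, and promote nothing outside $A_v$. The guess of $(t',z',y)$ is consistent, because its projected values for layer $t$ all equal $\psi'(z'_t)$.

No good that reaches a cell is promoted there, so $D^{\rm reg}=D$. By part 2 of Lemma 4, each good $(t,z,o)$ has base demand in exactly one cell. Its sales therefore equal its inventory $\tau_t$, so $K=D$. By (11),

$$R=D\ge(1-1/k)\,\Omega. \tag{12}$$

**Step 5 (NO case).** Fix any policy. Let $\chi\in\{0,1\}^{\mathcal C}$ indicate the active cells, and let $\alpha$ be the mean of $\chi$. Then $D\le\alpha\Omega$.

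A good contributes at most $k$ to $K$, and it contributes nothing unless it has base demand. Apply part 3 of Lemma 4 to each pair $(t,z)$, and then use Jensen's inequality. This gives

$$K\le(1-e^{-\alpha}+2/k)\,\Omega.$$

To bound $D^{\rm reg}$, note that an active cell $u$ causes $\omega G_{uv}$ sales at $v$. We split the pairs $(u,v)$ with $u$ active into three kinds.

(a) *$v=u$.* These pairs give at most $\omega|\mathcal C|=\Omega/k$ sales.

(b) *$v\ne u$ is active.* For each active cell, fix a consistent guess that produces its bundle. Let $\lambda$ be the key of $u$, and let $\lambda^u$ be the guess of $v$ about $u$. The goods from $u$ that sell at the regular price at $v$ are those in $X_u(\lambda)\cap X_u(\lambda^u)$. By part 1 of Lemma 4, there are only $\omega/k$ of them unless $\lambda_1=\lambda_1^u$. Call the pair a *match* if this equality holds.

Fix layers $t<t'$. Draw $u=(t,z,y)$ uniformly from layer $t$, and obtain $v=(t',z',y)$ by $t'-t$ steps of $P$. The probability of a pair is then proportional to $G_{uv}$. Condition on $y$ and on all coordinates of $z$ and $z'$ other than the $t$-th. Then $z_tz_t'$ is a uniform edge, $u$ is determined by $z_t$, and $v$ is determined by $z_t'$.

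Label $z_t$ by the first component of the key of $u$. Label $z_t'$ by the common projected value for layer $t$ in the guess of $v$. Use arbitrary labels for inactive cells. Every match satisfies its edge, so a match has probability at most $\delta$. Pairs of this kind therefore give at most

$$(\delta+1/k)\,\omega\sum_{u,v}G_{uv}\le2\Omega/k$$

sales at the regular price.

(c) *$v$ is inactive.* Let $\bar G=\sum_{j\ge0}\mu^jP^j=(\mathrm{Id}-\mu P)^{-1}$. Then $G\le\bar G$ entrywise, and all row and column sums of $\bar G$ equal $k$.

Put $\varphi=\chi-\alpha\mathbf 1$ and $\gamma=\bar G\varphi$. A doubly stochastic matrix has spectral norm at most $1$, so

$$\varphi^\top\bar G\varphi=\big((\mathrm{Id}-\mu P)\gamma\big)^\top\gamma\ge(1-\mu)\|\gamma\|^2\ge0.$$

Since $\mathbf 1^\top\varphi=0$, the sales of this kind are at most

$$\omega\,\chi^\top\bar G(\mathbf 1-\chi)=\omega\big(k\alpha(1-\alpha)|\mathcal C|-\varphi^\top\bar G\varphi\big)\le\alpha(1-\alpha)\,\Omega.$$

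Adding the three kinds gives $D^{\rm reg}\le(\alpha(1-\alpha)+3/k)\Omega$. Substituting in (11),

$$\frac R\Omega\le(1-s)(\alpha-\eta\alpha^2)+s(1-e^{-\alpha})+\frac3k. \tag{13}$$

**Step 6 (conclusion).** If $\eta\le1/e$, then $s=\sigma$ and the right side of (13) increases on $[0,1]$. At $\alpha=1$ it equals $(1-\sigma)(1-\eta)+\sigma(1-1/e)+3/k=\rho+3/k$.

If $\eta>1/e$, then $s=0$. The maximum of $\alpha-\eta\alpha^2$ on $[0,1]$ is $1-\eta$ for $\eta\le1/2$, and $1/(4\eta)$ otherwise. This again equals $\rho$.

Thus $\mathrm{OPT}\le(\rho+3/k)\Omega$ in the NO case, while $\mathrm{OPT}\ge(1-1/k)\Omega$ in the YES case by (12). Choose $k$ so that $(\rho+3/k)/(1-1/k)<\rho+\epsilon$. A $(\rho+\epsilon)$-approximation would then distinguish the two cases. $\square$
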